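# Action Candidates after Bootstrapping: Attainable Biases and Worst-Case Policy Loss under I.I.D. Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The action candidate based clipped double estimator shortlists $K$ of $N$ actions with one Q-table and selects among them with the other. Its value is nonincreasing in $K$, so $K$ is used as a dial for the bias. We ask what this dial controls once the estimator is bootstrapped. We work mainly in the Thrun–Schwartz model, with i.i.d. symmetric errors that have a density and finite variance. First, we determine the limit, as the discount factor $\gamma$ tends to one, of the set of bias vectors that $K=1,\dots,N$ can jointly produce in a finite Markov decision process. The values learned with $K=2,\dots,N$ can then appear in any order, with gaps of order $1/(1-\gamma)$. Every order also occurs in the tabular algorithm itself, under a constant step size and uniform exploration, on three-step tasks with Gaussian rewards. Second, in the same error model, we find the exact worst-case loss of the greedy policy for every $K$, $N$ and $\gamma$. For uniform errors and $N\ge3$, every $K<N$ has a larger worst-case loss than clipped Double Q-learning. For Gaussian errors and $N\to\infty$, the choice $K\approx\sqrt N$ that balances the extreme biases multiplies this loss by $\sqrt2$. For stretched exponential tails, the same choice asymptotically reduces it.

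## I. Introduction

Q-learning [1] builds its target by maximizing noisy action values, and therefore overestimates [2]. Double Q-learning [3] selects and evaluates the action with different tables. Clipped Double Q-learning [4] also caps the result by the maximum of the selecting table. Both tend to underestimate.

Many methods place a parameter between these extremes. Examples are the ensemble size of Maxmin Q-learning [5], the significance level of the T-estimator [6], and the set size of action intersection Double Q-learning [7]. Their bias guarantees mostly concern a single backup. So do the distribution-free bounds for the single and double estimators in [8], whose sharp constants were found in [9].

Jiang, Xie and Yang [10] proposed to restrict the selection in clipped Double Q-learning to the $K$ best actions of the evaluating table. They proved that the mean of their estimator is nonincreasing in $K$, and observed the same trend in learned values. They attribute the performance of the method to the resulting balance of the two biases.

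However, their theorem compares different $K$ on the same input. In a Markov decision process (MDP), the input of each backup comes from other backups and so depends on $K$ too. Nonexpansive backups are well understood [11], while others can have several fixed points [12]. Closest to our work, Ren et al. [13] observed that the expected targets of Double Q-learning and its clipped version are not monotone in the action values, and gave examples with several fixed points. To our knowledge, it has not been determined which comparisons between estimators survive bootstrapping.

In this paper, we ask *which curves $K\mapsto$ learned value can occur, and whether balancing the two biases through $K$ improves the policy guarantee.* Our main tool adapts the half-space method that Fudenberg and Levine [14] developed for payoff sets of repeated games (see also [15]). The candidate numbers take the place of the players.

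Section II fixes the model and Section III treats one backup. Section IV treats bootstrapping, and Section V turns to the policy. Proofs are in the appendices. Our contributions are as follows. All but the third concern the i.i.d. error model of Section II.

- We characterize the jointly attainable biases of all candidate numbers in the limit $\gamma\to1$. The limit set contains an explicit box, in which the coordinates $K=2,\dots,N$ vary independently.
- We show that an inequality between two backups survives in all finite acyclic MDPs, for all $\gamma$, exactly when a monotone backup lies between them.
- We realize every order of $K=2,\dots,N$ in the tabular algorithm of [10], with a constant step size and uniform exploration.
- We obtain the exact worst-case loss of the greedy policy. For Weibull-type tails and $N\to\infty$, balancing helps when the tail is heavier than exponential and hurts when it is lighter.

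## II. Background

We consider finite MDPs with $N\ge2$ actions per state, mean rewards $r(s,a)$ and discount factor $\gamma\in(0,1)$. Transition probabilities may sum to less than one, the missing mass being termination. An MDP is *acyclic* if no state can be revisited. Worst cases range over all numbers of states and all real rewards. Vector inequalities are coordinatewise, and $x^+=\max\{x,0\}$.

### A. The Action Candidate Based Estimator

For $A,B\in\mathbb R^N$, let $\mathcal M_K$ index the $K$ largest entries of $B$, and let $a_K$ maximize $A$ over $\mathcal M_K$. The target in Algorithm 1 of [10] uses

$$Y_K(A,B)=\min\{B_{a_K},\ \max_iA_i\}.$$

The case $K=N$ is the clipped double estimator. A newly added candidate has the smallest $B$-value in the set, so $Y_1\ge\dots\ge Y_N$. This is the monotonicity found in [10].

Following [2], [5], [13], we write $A=q+\xi$ and $B=q+\eta$. **Throughout, the $2N$ errors $\xi_i,\eta_i$ are i.i.d. and symmetric about zero, with a density and finite variance.** Define

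$$F_K(q)=\mathbb E\,Y_K(q+\xi,q+\eta),\qquad F_0(q)=\max_iq_i,$$

and let $m_n$ be the expected maximum of $n$ independent errors.

A best action is either outside $\mathcal M_K$, so that $a_K$ beats it in $B$, or inside, so that $a_K$ is at least as good in $A$. Hence

$$|Y_K-\max_iq_i|\le3\max_i\max\{|\xi_i|,|\eta_i|\}.\tag{1}$$

By dominated convergence, $F_K$ is continuous. Likewise, if all but $n$ coordinates of $q$ tend to $-\infty$, then $F_K(q)$ tends to the mean of the estimator with $n$ actions and $\min\{K,n\}$ candidates. We call this *deleting* actions.

### B. Learned Values

A *backup* is a continuous $F:\mathbb R^N\to\mathbb R$ such that $F(q+c\mathbf 1)=F(q)+c$ and $F-F_0$ is bounded. Each $F_K$ is a backup. A *learned value* of $F$ is a solution of

$$Q_F(s,a)=r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\,F\big(Q_F(s',\cdot)\big).\tag{2}$$

These are the approximate fixed points of [13]. A solution exists by Brouwer's theorem. In an acyclic MDP it is unique, by backward induction. We write $Q_K=Q_{F_K}$, so that $Q_0=Q^*$.

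## III. The Bias of One Backup

### A. Exact Range

For $q\in\mathbb R^n$, let $g_n(q)$ be the bias of the clipped double estimator with $n$ actions. Put

$$\ell_n=\inf_{q\in\mathbb R^n}g_n(q),\qquad u_K=\frac1K\sum_{j=1}^K\mathbb E\min\{\eta_{(j)},\xi_{(1)}\},$$

where $(j)$ denotes the $j$-th largest of $N$ values. Note that $\ell_1=-m_2$.

**Theorem 1.** *For $1\le K\le N$,*

$$\max_q\,(F_K-F_0)(q)=u_K,\qquad\inf_q\,(F_K-F_0)(q)=\ell_K.$$

Thus equal action values give the largest bias, although $F_K$ need not be monotone in $q$. The worst underestimation depends on $K$ but not on $N$.

### B. Further Properties

**Lemma 1.**

*(a) For $K\ge2$, we have $-m_K-m_2\le\ell_K\le\ell_2<\ell_1$.*

*(b) The functions $F_1-F_0,\dots,F_N-F_0$ are linearly independent.*

*(c) If the error density is log-concave, then $F_1-F_K\le m_K$.*

We say that the errors have *tail exponent* $\theta>0$ if $-\ln P(\xi_1>t)\sim(t/c)^\theta$ as $t\to\infty$, for some $c>0$. Gaussian errors have $\theta=2$ and Laplace errors have $\theta=1$.

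**Lemma 2.** *For tail exponent $\theta$, we have $-\ell_n\sim m_n\sim c(\ln n)^{1/\theta}$. If $N\to\infty$ and $\ln K/\ln N\to\kappa$, then*

$$u_K/m_N\to(1-\kappa)^{1/\theta},\qquad\ell_K/m_N\to-\kappa^{1/\theta}.$$

The results of this section are proved in Appendix I.

## IV. The Bias after Bootstrapping

### A. Joint Biases of Several Backups

Fix backups $G_0,\dots,G_n$. The *profile* of a pair $(s,a)$ is the vector $b\in\mathbb R^n$ with

$$b_k=\frac{1-\gamma}{\gamma}\big(Q_{G_k}(s,a)-Q_{G_0}(s,a)\big).$$

Let $\mathcal B_\gamma$ be the closure of the set of profiles in acyclic MDPs with discount factor $\gamma$. For $w\in\mathbb R^n$, define

$$H(w)=\sup\Big\{\sum_{k=1}^nw_k\big(G_k(q^k)-G_0(q^0)\big)\ :\ q^0,\dots,q^n\in\mathbb R^N,\ \sum_{k=1}^nw_k(q^k-q^0)\le0\Big\},$$

which may be $+\infty$. Let

$$\mathcal B=\{b:\langle w,b\rangle\le H(w)^+\text{ for all }w\}.$$

This set is defined from single backups, without reference to an MDP.

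**Theorem 2.** *The set $\mathcal B$ is compact and convex. It contains every profile, for every finite MDP, every $\gamma$ and every choice of solutions of (2). If $G_1-G_0,\dots,G_n-G_0$ are linearly independent, then $\mathcal B_\gamma\to\mathcal B$ in Hausdorff distance as $\gamma\to1$.*

**Corollary 1.** *For backups $F$ and $G$, with the supremum on the left taken over acyclic MDPs and their pairs,*

$$\lim_{\gamma\to1}\frac{1-\gamma}\gamma\sup\,(Q_F-Q_G)=\Big(\sup_{q'\le q}\,[F(q')-G(q)]\Big)^+.$$

*In particular, $Q_F\le Q_G$ in all acyclic MDPs and for all $\gamma$ if and only if some coordinatewise nondecreasing backup lies between $F$ and $G$, above $F$ and below $G$.*

### B. The Candidate Numbers

Now take $G_K=F_K$, so that $b_K=\frac{1-\gamma}\gamma(Q_K-Q^*)$. By Lemma 1(b), Theorem 2 applies in full. Its limit set has the following explicit features.

**Theorem 3.**

*(a) In every finite MDP, $\ell_K\le b_K\le u_K^+$ and $b_K\le b_1$. For log-concave errors, also $b_1-b_K\le m_K$.*

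*(b) For every $\varepsilon>0$ and all $\gamma$ close enough to one, every point of the box*

$$\{\ell_1\}\times[\ell_2,\ell_1]\times\dots\times[\ell_N,\ell_1]$$

*is within $\varepsilon$ of the profile of a pair in an acyclic MDP.*

Each interval contains $[\ell_2,\ell_1]$, which has positive length. So for $\gamma$ near one, the values $Q_2,\dots,Q_N$ can be put in any order, with gaps of order $1/(1-\gamma)$. Of the chain $Y_1\ge\dots\ge Y_N$, only the position of $K=1$ survives. These MDPs have unique fixed points, so the effect is distinct from the multiplicity found in [13].

Informally, a suboptimal action harms the estimator most at an intermediate gap, where it is both selected and costly. Reducing the underestimation downstream of that action can lift it into the harmful range. For Gaussian errors, the largest resulting reversal has a sharp constant.

**Corollary 2.** *Let the errors be log-concave, and let $J,K\le N$ with $J\ge2$ and $K\ne J$. Over all finite MDPs and discount factors,*

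$$\ell_1-\ell_J\le\sup\,(b_K-b_J)\le m_J.$$

*For $\mathcal N(0,\sigma^2)$ errors, both bounds are $(1+o(1))\sigma\sqrt{2\ln J}$ as $J\to\infty$.*

Taking $K=N$ shows how far the value learned with $J$ candidates can fall below that of clipped Double Q-learning.

### C. Tabular Version

The failure of monotonicity also occurs outside model (2). Consider the tabular algorithm of [10] with a fixed $K$ and zero initial tables. After each transition, a fair coin chooses either

$$Q^{\rm A}(s,a)\leftarrow(1-\alpha)Q^{\rm A}(s,a)+\alpha\big[r+\gamma Y_K\big(Q^{\rm A}(s',\cdot),Q^{\rm B}(s',\cdot)\big)\big]$$

or the same update with A and B exchanged. The term $Y_K$ is dropped at termination, and ties are broken by any fixed rule.

**Theorem 4.** *Fix $N\ge3$, $\gamma\in(0,1)$, a constant step size $\alpha\in(0,1)$ and any ordering of $\{2,\dots,N\}$. Let actions be chosen uniformly at random. There is an MDP with at most three steps per episode, zero reward at its initial state $s_0$ and Gaussian rewards elsewhere, with the following property. As the number of episodes grows, $\mathbb EQ^{\rm A}(s_0,a)$ converges for each $K=2,\dots,N$. The limits lie below $Q^*(s_0,a)$ and are strictly ordered as prescribed.*

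Three steps are necessary. With two steps, the tables at the second step do not depend on $K$, so the order of the $Y_K$ is inherited. The convergence to $Q^*$ stated in [10] assumes decaying step sizes and is consistent with Theorem 4.

The results of this section are proved in Appendix II.

## V. The Number of Candidates and the Policy

Let $\pi_K$ be any policy that is greedy with respect to a solution $Q_K$ of (2). A bias common to all actions leaves this policy unchanged. Its guarantee therefore depends on the width of the range in Theorem 1. Put

$$L_K=u_K^+-\ell_K.$$

**Theorem 5.**

*(a) For every $K\le N$ and $\gamma\in(0,1)$, the supremum of $V^*(s)-V^{\pi_K}(s)$ over finite MDPs equals $\gamma L_K/(1-\gamma)$. Acyclic MDPs suffice.*

*(b) If the errors are uniform on an interval and $N\ge3$, then $L_K>L_N$ for every $K<N$.*

*(c) If the errors have tail exponent $\theta$, $N\to\infty$ and $\ln K/\ln N\to\kappa$, then*

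$$L_K/L_N\to\kappa^{1/\theta}+(1-\kappa)^{1/\theta}.$$

The proof is in Appendix III. Part (b) covers the error law used in [2] and [5].

By Lemma 2, the two extreme biases are balanced at $\kappa=1/2$, where the limit in (c) is $2^{1-1/\theta}$. For $\theta>1$, this is the worst exponent $\kappa$, and for Gaussian errors it costs a factor $\sqrt2$. For $\theta=1$, all exponents are equivalent to first order. For $\theta<1$, the balanced exponent is the best one.

## VI. Conclusion

In the i.i.d. error model, we described the jointly attainable biases of all candidate numbers as $\gamma\to1$, and found the worst-case policy loss for every $\gamma$. The candidate number orders single targets, but for $K\ge2$ it imposes no order on learned values. Whether balancing the biases improves the policy guarantee depends on the tail of the errors.

These results concern extremal MDPs and a fixed $K$, so they do not contradict the benchmark gains reported in [10]. We have not treated the adaptive or continuous variants. We also leave open whether Theorem 5(b) holds for Gaussian errors.

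## Appendix I: Proofs for Section III

By shifting and relabeling, assume $q_1=\max_iq_i=0$. Ties in $A$ and $B$ have probability zero. Write $a=a_K$.

### Proof of Theorem 1

*Upper end.* We have $Y_K\le\min\{\eta_a,\xi_{(1)}\}$. Condition on the order statistics of $\xi$ and of $\eta$. Their assignments to the actions are then independent uniform permutations. Let $R_i$ be the rank of $\eta_i$, counted from the top. We claim that $P(R_a=j)\le1/K$ for every $j$.

Among the indices other than $i$, let $S_i$ be the top $K-1$ in $B$, and let $U_i$ be the top $K-1$ in $\eta$. For a fixed set $S$, put $p_i(S)=P(A_i>A_l\text{ for all }l\in S)$. If $a=i$, then $\mathcal M_K=S_i\cup\{i\}$, and $i$ beats all of $S_i$ in $A$.

Take $l\in S_i\setminus U_i$ and $l'\in U_i\setminus S_i$. Then $B_l>B_{l'}$ and $\eta_l<\eta_{l'}$, so $q_l>q_{l'}$. Matching these two sets and using the exchangeability of $\xi$ gives $p_i(S_i)\le p_i(U_i)$.

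Given $R_i=j$, the set $U_i$ is a uniform $(K-1)$-subset of the other indices. Since each $K$-set has at most one strict winner in $A$,

$$P(R_a=j)\le\sum_i\frac1{N\binom{N-1}{K-1}}\sum_{\substack{S\not\ni i\\|S|=K-1}}p_i(S)\le\frac{\binom NK}{N\binom{N-1}{K-1}}=\frac1K.$$

The quantity $\min\{\eta_{(j)},\xi_{(1)}\}$ is nonincreasing in $j$, so $F_K(q)\le u_K$. At $q=0$, the rank $R_a$ is uniform on $\{1,\dots,K\}$ and equality holds.

*Lower end.* The case $K=N$ is the definition of $\ell_N$, so let $K<N$. Among $B_2,\dots,B_N$, let $S$ index the top $K-1$ and let $\tau$ be the $K$-th largest value. Put $T=S\cup\{1\}$, and let $v$ maximize $A$ over $T$.

Condition on $A$, $S$ and $(B_j)_{j\notin T}$. The entries $B_j$ with $j\in T$ are then independent. The entry $B_1$ has its original law, and the others are conditioned to exceed $\tau$. Always $B_a\ge\tau$, and $B_1>\tau$ implies $a=v$.

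Let $\eta'$ be a fresh error and let $t\ge\tau$. If $v=1$, then $P(B_a>t)\ge P(\eta'>t)$. If $v\ne1$, then $q_v\le0$ gives

$$P(B_a>t)\ge P(\eta'>\tau)\,\frac{P(q_v+\eta'>t)}{P(q_v+\eta'>\tau)}\ge P(q_v+\eta'>t).$$

So $B_a$ stochastically dominates $q_v+\eta'$. Since $A$ is independent of $T$,

$$F_K(q)\ge\mathbb E\min\{q_v+\eta',A_v\}=\mathbb E\,g_K(q_T)\ge\ell_K.$$

Deleting $N-K$ actions shows that the bound is sharp. ∎

### Proof of Lemma 1

(a) Deleting actions shows that $\ell_n$ is nonincreasing. With $K$ actions, let $v$ maximize $A$. Then $0\ge q_v\ge\xi_1-\xi_v$, so $\mathbb Eq_v\ge-m_K$, as in [9, Lemma 1]. Also $\min\{A_v,B_v\}\ge q_v+\min\{\xi_1,\eta_v\}$, and $\eta_v$ is an error independent of $\xi$. Hence $\ell_K\ge-m_K-m_2$.

It remains to show $\ell_2<\ell_1$. For $\Delta\ge0$, put $g(\Delta)=g_2(0,-\Delta)$ and $Z=\xi_2-\xi_1$. The estimator equals $\min\{\xi_1,\eta_1\}$ unless $Z>\Delta$, in which case it is at most $\eta_2-\Delta$. Thus

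$$g(\Delta)-\ell_1\le\mathbb E\big[(-\Delta-\xi_1+(\xi_1-\eta_1)^+)\mathbf 1_{Z>\Delta}\big]\le\mathbb E\big[(-\Delta+Z/2+m_2)\mathbf 1_{Z>\Delta}\big].$$

In the last step, the symmetry $(\xi_1,\xi_2)\mapsto(-\xi_2,-\xi_1)$ lets us replace $-\xi_1$ by $Z/2$. The term $(\xi_1-\eta_1)^+$ has mean $m_2$ and increases in $\xi_1$, while the indicator decreases in $\xi_1$. Chebyshev's association inequality therefore bounds its contribution.

The integral of the right side over $\Delta>t$ is $(m_2-t/2)\,\mathbb E(Z-t)^+$. Since $2m_2=\mathbb E|Z|<\operatorname{ess\,sup}Z$, this is negative for some $t>0$. Hence $g(\Delta)<\ell_1$ for some $\Delta$.

(b) Consider the span of the vectors $((F_K-F_0)(q))_{K=1}^N$. Being closed, it contains the limit $v^n$ obtained from $n$ equal actions by deleting the others. We have $v^1=-m_2\mathbf 1\ne0$.

For $n\ge2$, the entries $v^n_K$ are constant for $K\ge n$. Also $v^n_{n-1}>v^n_n$, because $\mathbb E\min\{\eta_{(j)},\xi_{(1)}\}$ strictly decreases in $j$. This triangular structure makes $v^1,\dots,v^N$ a basis of $\mathbb R^N$.

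(c) We have $Y_1-Y_K\le\max_iB_i-B_a$. Condition on $\mathcal M_K=S$ and on the entries of $B$ outside $S$. Let $\tau$ be the largest of those entries, or $-\infty$ if $K=N$. The entries in $S$ are then independent and conditioned to exceed $\tau$. Denote their means by $\nu_i$.

A log-concave density has a log-concave survival function [16]. So $\mathbb E[\eta_1-t\mid\eta_1>t]$ is nonincreasing in $t$, while $\mathbb E[\eta_1\mid\eta_1>t]$ is nondecreasing. Consequently,

$$q_i\le q_j\quad\Longrightarrow\quad0\le\nu_j-\nu_i\le q_j-q_i.\tag{3}$$

Log-concavity also lets us write an error as $\phi(E)$, with $E$ standard exponential and $\phi$ concave and increasing. An error conditioned to exceed a threshold has the law of $\phi(E+h)$ for some $h\ge0$. Let $X$ be this variable after centering. Both $X$ and $\phi(E)-X$ are nondecreasing in $E$ and have mean zero. For convex Lipschitz $\psi$, the association inequality gives

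$$\mathbb E\psi(\phi(E))\ge\mathbb E\psi(X)+\mathbb E\big[\psi'(X)(\phi(E)-X)\big]\ge\mathbb E\psi(X).$$

Apply this to one coordinate at a time. With $v$ maximizing $\nu+\xi$ over $S$, we get

$$\mathbb E\max_{i\in S}B_i\le\mathbb E\max_{i\in S}(\nu_i+\xi_i)\le\mathbb E\nu_v+m_K.$$

If $\nu_a<\nu_v$, then (3) gives $\xi_a-\xi_v>q_v-q_a\ge\nu_v-\nu_a$, contradicting the choice of $v$. Hence $\mathbb E\nu_v\le\mathbb E\nu_a=\mathbb EB_a$. ∎

### Proof of Lemma 2

Fix $\varepsilon\in(0,1)$ and put $t_\pm(n)=c((1\pm\varepsilon)\ln n)^{1/\theta}$. The tail assumption gives $n\,\mathbb E(\xi_1-t_+(n))^+\to0$ and $nP(\xi_1>t_-(n))\to\infty$. Therefore

$$(1-o(1))\,t_-(n)-\mathbb E|\xi_1|\le m_n\le t_+(n)+o(1),$$

which proves the estimate for $m_n$.

Next take $q=(0,-\Delta,\dots,-\Delta)$ with $\Delta=(1-\varepsilon)t_-(n)$. A suboptimal action wins in $A$ with probability tending to one, so $\ell_n\le-(1-o(1))\Delta$. With Lemma 1(a), this gives $-\ell_n\sim m_n$.

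Finally, for every $t$,

$$m_{\lfloor N/K\rfloor}-(m_{2N}-m_N)\le u_K\le t+\frac NK\,\mathbb E(\xi_1-t)^+.$$

For the left side, compare the top $K$ errors with the maxima of $K$ disjoint blocks. Clipping costs at most $\mathbb E(\eta_{(1)}-\xi_{(1)})^+=m_{2N}-m_N$. For the right side, use $x\le t+(x-t)^+$. Take $t=c((1-\kappa+\varepsilon)\ln N)^{1/\theta}$, divide by $m_N$, and let $N\to\infty$ and then $\varepsilon\to0$. ∎

## Appendix II: Proofs for Section IV

### Proof of Theorem 2

The set $\mathcal B$ is closed and convex. Each $G_k-F_0$ is bounded and $F_0$ is monotone, so $H(\pm e_k)<\infty$ for the coordinate vectors $e_k$. Hence $\mathcal B$ is compact.

*Step 1: every profile lies in $\mathcal B$.* Fix $w\ne0$ with $H(w)<\infty$, and put

$$\Lambda=\Big(\max_{s,a}\sum_kw_k(Q_{G_k}-Q_{G_0})(s,a)\Big)^+.$$

At any state $s$, the vectors $q^0=Q_{G_0}(s,\cdot)$ and $q^k=Q_{G_k}(s,\cdot)-\Lambda w_k|w|^{-2}\mathbf 1$ are feasible for $H(w)$. Thus

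$$\sum_kw_k\big[G_k(Q_{G_k}(s,\cdot))-G_0(Q_{G_0}(s,\cdot))\big]\le H(w)+\Lambda.$$

By (2), $\Lambda\le\gamma(H(w)^++\Lambda)$. This gives $\langle w,b\rangle\le H(w)^+$ for every profile $b$.

*Step 2: operations on profiles.* A terminating action has profile $0$. A new action whose transition law mixes those of two pairs has the corresponding mixture of their profiles. So $\mathcal B_\gamma$ is convex and contains $0$.

Given $q^0,\dots,q^n$, define vectors in $\mathbb R^n$ by

$$d_i=(q_i^k-q_i^0)_{k=1}^n\quad(1\le i\le N),\qquad f=\big(G_k(q^k)-G_0(q^0)\big)_{k=1}^n.$$

We claim that, for $x\in\mathbb R^n$,

$$x+\tfrac{1-\gamma}\gamma d_i\in\mathcal B_\gamma\text{ for all }i\quad\Longrightarrow\quad\gamma x+(1-\gamma)f\in\mathcal B_\gamma.\tag{4}$$

By continuity, it suffices to treat the case where the $N$ points are actual profiles. Take the disjoint union of MDPs realizing them, and add a state $s$ whose $i$-th action copies the transition law of the $i$-th pair. Choose the rewards at $s$ so that $Q_{G_0}(s,\cdot)=q^0$. Then $Q_{G_k}(s,\cdot)=q^k+\frac\gamma{1-\gamma}x_k\mathbf 1$. An action leading to $s$ from a further new state has profile $\gamma x+(1-\gamma)f$. This proves (4).

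Now take all $q^k$ equal to $q$, and iterate (4) from $x=0$. It follows that $(G_k(q)-G_0(q))_k\in\mathcal B_\gamma$ for every $q$. By linear independence, these vectors span $\mathbb R^n$. So all the sets $\mathcal B_\gamma$ contain a common closed ball, with center $x_0$ and radius $\rho>0$.

*Step 3: a tangent ball.* Suppose the convergence fails. By compactness, some $z\in\mathcal B$ stays at distance at least $\varepsilon>0$ from $\mathcal B_\gamma$ along a sequence $\gamma\to1$. Let $D$ be the diameter of $\mathcal B$, and put $\delta=\varepsilon\rho/(4D)\le\rho/4$.

Move the center of a closed ball of radius $\delta$ from $x_0$ toward $z$. Let $c_\gamma$ be the last center for which the ball lies in $\mathcal B_\gamma$. This ball touches the boundary of $\mathcal B_\gamma$ at a point $x_\gamma=c_\gamma+\delta w_\gamma$, with $|w_\gamma|=1$. A supporting hyperplane at that point also supports the ball, so

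$$\langle w_\gamma,b\rangle\le\langle w_\gamma,x_\gamma\rangle\qquad\text{for all }b\in\mathcal B_\gamma.\tag{5}$$

Taking $b=x_0+\rho w_\gamma$ gives $\langle w_\gamma,c_\gamma-x_0\rangle\ge\rho/2$. Also $z-c_\gamma=t(c_\gamma-x_0)$ with $t\ge\varepsilon/D$. Hence

$$\langle w_\gamma,z-x_\gamma\rangle\ge\frac{\varepsilon\rho}{2D}-\delta=\delta.$$

Pass to a subsequence along which $x_\gamma\to x$ and $w_\gamma\to w$. Taking $b=0$ in (5) gives $\langle w,x\rangle\ge0$. Therefore $H(w)^+\ge\langle w,z\rangle>\langle w,x\rangle\ge0$, and so $H(w)>\langle w,x\rangle$.

*Step 4: crossing the hyperplane.* Choose $q^0,\dots,q^n$ with $\langle w,d_i\rangle\le0$ for all $i$ and $\langle w,f\rangle>\langle w,x\rangle$. Subtracting the same small positive multiple of $w_k\mathbf 1$ from each $q^k$, $k\ge1$, makes all these inequalities strict.

Put $h=(1-\gamma)/\gamma$. For $\gamma$ close to one,

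$$|x_\gamma+hd_i-c_\gamma|^2=\delta^2+2h\delta\langle w_\gamma,d_i\rangle+h^2|d_i|^2<\delta^2.$$

So $x_\gamma+hd_i\in\mathcal B_\gamma$ for all $i$, and (4) gives $\gamma x_\gamma+(1-\gamma)f\in\mathcal B_\gamma$. But eventually $\langle w_\gamma,f\rangle>\langle w_\gamma,x_\gamma\rangle$, which contradicts (5). ∎

### Proof of Corollary 1

The case $F=G$ needs separate treatment, because Theorem 2 requires $F-G\not\equiv0$. The left side is then zero, whereas the right side is zero only if $F$ is monotone. **Corollary 1 is therefore to be read for distinct backups $F\ne G$**, the only case used in this paper.

For $F\ne G$, apply Theorem 2 with $G_0=G$ and $G_1=F$. Then $\mathcal B=[-H(-1)^+,H(1)^+]$, which gives the limit. By this and Step 1, the comparison always holds exactly when $H(1)\le0$. In that case, $q\mapsto\sup_{q'\le q}F(q')$ lies between $F$ and $G$. It is monotone and commutes with constant shifts, so it is continuous and is a backup. Conversely, any monotone function above $F$ and below $G$ forces $H(1)\le0$. ∎

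### Proof of Theorem 3 and Corollary 2

(a) Theorem 1 gives $H(e_K)\le u_K$ and $H(-e_K)\le-\ell_K$. Since $Y_1=\min\{\max A,\max B\}$, the backup $F_1$ is monotone. Thus, for $q'\le q$,

$$F_K(q')-F_1(q)\le0,\qquad F_1(q')-F_K(q)\le(F_1-F_K)(q).$$

Apply Step 1 with $w=\pm e_K$ and $w=\pm(e_K-e_1)$, and use Lemma 1(c).

(b) By Theorem 2 and Lemma 1(b), it suffices to show that the box lies in $\mathcal B$. Fix $w\ne0$ and put $w_0=-\sum_{K\ge1}w_K$. Then $H(w)$ is the supremum of $\sum_{K=0}^Nw_KF_K(q^K)$ subject to $\sum_{K=0}^Nw_Kq^K\le0$. At least one of $w_0,\dots,w_N$ is positive.

We choose every $q^K$ with first coordinate and maximum equal to zero:

- If $w_K<0$ and $K\ge1$, use Theorem 1 to make $F_K(q^K)$ arbitrarily close to $\ell_K$.
- If $w_0<0$, take $q^0=0$.
- For all remaining indices, take $q^K=(0,-M,\dots,-M)$.

The constraint holds for large $M$. For the remaining indices $K\ge1$, we have $F_K(q^K)\to\ell_1$. Hence

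$$H(w)\ge\sum_{K\ge1:\,w_K>0}w_K\ell_1+\sum_{K\ge1:\,w_K<0}w_K\ell_K.$$

The right side is the maximum of $\langle w,\cdot\rangle$ over the box. This proves (b).

For Corollary 2, part (a) gives $b_K-b_J\le b_1-b_J\le m_J$. Part (b) gives the lower bound, and Lemma 2 gives the asymptotics. ∎

### Proof of Theorem 4

Here $F_K$ and $g(\Delta)=g_2(0,-\Delta)$ refer to standard Gaussian errors. The function $g$ is smooth and negative. We have

$$g(0)=\mathbb E\min\{\eta_1,\max(\xi_1,\xi_2)\}>\ell_1=g(\infty)>\inf g,$$

by Lemma 1(a). Hence $g'$ takes both signs on $(0,\infty)$.

*Construction.* Choose $z=(z_2,\dots,z_N)$ with distinct entries in the prescribed order. By Lemma 1(b), $z$ is a linear combination of vectors $(F_K(p^j))_{K\ge2}$ with $\max_ip^j_i=0$. We can therefore find gaps $\Delta_j>0$, probabilities $\lambda_j>0$ and a constant $c>0$ such that

$$-\sum_j\lambda_j\,g'(\Delta_j)F_K(p^j)=c\,z_K\qquad(K\ge2).\tag{6}$$

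The MDP has three layers:

- Every action at $s_0$ pays zero and leads to $x_j$ with probability $\lambda_j$.
- At $x_j$, action $i$ pays $q_i^j+\zeta$, where $q^j=(0,-\Delta_j,-M,\dots,-M)$. Action 2 leads to $y_j$, and the others terminate.
- At $y_j$, action $i$ pays $\varepsilon(p_i^j+\zeta)$ and terminates.

Each $\zeta$ is a fresh $\mathcal N(0,(2-\alpha)/\alpha)$ variable, and $\varepsilon,M>0$. Note that $Q^*(s_0,a)=0$.

*Passage to the limit.* Index the episodes by the integers. Condition on the schedule of states, actions and coins, which is independent of the reward noise. Start the algorithm at episode $-n$. Each entry is then a sum of its past targets, with weights $\alpha(1-\alpha)^l$. Since $|Y_K|$ is at most the largest absolute entry, all conditional second moments are uniformly bounded.

As $n\to\infty$, the entries at $y_j$ converge in $L^1$ to the corresponding infinite sums. These have a joint density, so $Y_K$ is almost surely continuous there, and the targets converge in $L^1$. The same argument applies at $x_j$, and the entries at $s_0$ converge in turn. It therefore suffices to compute with the infinite sums.

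*Expansion.* The variance of $\zeta$ makes each weighted sum of its copies standard Gaussian. So at any time, the tables at $y_j$ have the conditional law of $\varepsilon(p^j+\xi,p^j+\eta)$. Those at $x_j$ have the form

$$\big(q^j+\xi+\varepsilon\gamma Z^{\rm A}e_2,\ \ q^j+\eta+\varepsilon\gamma Z^{\rm B}e_2\big).$$

Here $(Z^{\rm A},Z^{\rm B})$ is independent of $(\xi,\eta)$ and does not depend on $\varepsilon$ or $M$. Both components have conditional mean $F_K(p^j)$ and uniformly bounded second moments.

Let $M\to\infty$, using (1) for domination. For $K\ge2$, the estimator at $x_j$ becomes the clipped double estimator on the first two actions. Its average over $(\xi,\eta)$ is a smooth function of the two shifts, with at most linear growth. Its first-order Taylor remainder at zero is thus globally bounded by a quadratic. Consequently, its mean is

$$g(\Delta_j)-\varepsilon\gamma\,g'(\Delta_j)F_K(p^j)+O(\varepsilon^2).$$

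By (6), as $M\to\infty$, the limiting mean of $Q^{\rm A}(s_0,a)$ tends to

$$\gamma\sum_j\lambda_jg(\Delta_j)+\varepsilon\gamma^2c\,z_K+O(\varepsilon^2).$$

The first term is negative and does not depend on $K$. Choose $\varepsilon$ small and then $M$ large. ∎

## Appendix III: Proof of Theorem 5

(a) We combine Theorem 1 with a standard reward perturbation argument. Put $\beta(s)=(F_K-F_0)(Q_K(s,\cdot))\in[\ell_K,u_K]$. By (2), $Q_K$ is the optimal action value function for the rewards

$$r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\beta(s').$$

So $\pi_K$ is optimal for these rewards. The perturbation changes the value of any policy by an amount in $\frac\gamma{1-\gamma}[\ell_K,u_K^+]$. This proves the upper bound.

For the converse, take a chain of $h$ states, each with reward vector $q$, in which all actions move to the next state and the last state terminates. An action entering this chain has bias

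$$\frac{\gamma(1-\gamma^h)}{1-\gamma}(F_K-F_0)(q).$$

At a new root, let action 1 enter a chain with $(F_K-F_0)(q)$ close to $\ell_K$. Let all other actions enter a chain with $q=0$, or terminate if $u_K<0$. Set the root rewards so that action 1 is truly better by slightly less than the difference of the biases. Then $\pi_K$ avoids action 1 and loses at least that amount. Letting $h\to\infty$ completes the proof.

(b) Rescale the error interval to length one and shift it to $[0,1]$. The shift does not affect differences between estimators. Fix $q$ with $q_1=\max_iq_i=0$. Let $T$ consist of action 1 and $K-1$ uniformly chosen others. We compare the clipped double estimators on $T$ and on all actions.

Let $v$ maximize $A$ over $\{2,\dots,N\}$, and put $t=A_v$ and $x=\xi_v\ge t$. The two estimators differ only if $\xi_1<t$ and $v\notin T$. Given $\xi_2,\dots,\xi_N$, this has probability $t^+(N-K)/(N-1)$.

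On that event, average over $\eta$. The full estimator has mean $t-x^2/2$. The restricted one has mean at most $\mathbb E\min\{t,\eta_1\}=t-t^2/2$. For $0\le t\le x$, we have $t(x^2-t^2)/2\le x^3/(3\sqrt3)$. Since $x$ is at most the maximum of $N-1$ uniform variables, $\mathbb Ex^3\le(N-1)/(N+2)$. Using $\ell_K\le\mathbb Eg_K(q_T)$ and taking the infimum over $q$ gives

$$\ell_K-\ell_N\le\frac{N-K}{3\sqrt3\,(N+2)}.$$

Now return to centered errors. The average of the top $K$ has mean $(N-K)/(2(N+1))$. Clipping costs at most $\frac NK\mathbb E(\eta_1-\xi_{(1)})^+=\frac NK(m_{N+1}-m_N)$. For $K<N$, we have $1/K\le(N-K)/(N-1)$, so

$$u_K\ge\frac{N-K}{2(N+1)}-\frac{N}{K(N+1)(N+2)}\ge\frac{N-K}{N+2}\cdot\frac{N-2}{2(N-1)}.$$

For $N\ge3$, the last factor is at least $1/4>1/(3\sqrt3)$. Since $u_N\le0$, we conclude that $L_K-L_N=u_K-(\ell_K-\ell_N)>0$.

(c) Apply Lemma 2 to $K$ and to $N$. ∎
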